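# At what price will a slowly varying complex system be stable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-varying interactions can keep a large random system stable beyond the May bound. Ferraro et al. have suggested that structured variation could do much better than their model of independent noises. We prove a limit that holds for every temporal pattern. Suppose that at each instant the Jacobian is a May matrix of complexity $R>1$, and that it decorrelates no faster than an Ornstein–Uhlenbeck process with correlation time $\tau$. For large fixed $\tau$ and size $N\to\infty$, with probability close to one, the system amplifies random perturbations by at least $\exp(c\tau^{2/7})$. If instead its speed in operator norm is at most a small $\omega$, the amplification is at least $\exp(c\omega^{-2/3})$. The proof needs no spectral gap. It uses only three properties of the snapshots: bounded norm, a positive fraction of unstable eigenvalues, and a linear bound on the number of small singular values. Within this wider class both exponents are optimal, as we show by constructing exponentially stable systems, with dependent entries, that attain them. For May snapshots and a fixed tolerated amplification, the largest sustainable complexity is of order exactly $1/\tau$ as $\tau\to0$, against $\tau^{-1/2}$ for independent noises.

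## I. Introduction

An unstable system whose parameters drift slowly might be expected to stay unstable. For the large random systems of May [1], the question was taken up by Ferraro, Grilletta, Maritan, Suweis and Azaele [2]. They let the interactions be independent Ornstein–Uhlenbeck processes with correlation time $\tau$. Using dynamical mean-field theory, they found stability up to the first positive root $R$ of $J'_{2\tau}(2\tau R)=0$. This threshold grows as $\tau^{-1/2}$ when $\tau\to0$ and returns to the May bound $R=1$ when $\tau\to\infty$. They also proposed that systems following functional patterns, rather than noise, might remain stable far above it.

Designed variation is known to stabilize linear systems, through vibration or rotation [3,4] and even when it is slow [5]. Periodic forcing of random ecosystems is studied in [6]. Less is known about what no pattern can achieve. Skoog and Lau [7] proved that slow variation preserves instability when the frozen eigenvalues stay away from the imaginary axis. An unstable May matrix has no such gap, since its spectrum fills a disk that crosses the axis. Gapless adiabatic theorems [8,9] follow a distinguished, smoothly varying spectral projection, which is not available here. Freezing the Jacobian and applying Duhamel's formula controls times of order $\log\tau$, and so yields only polynomial amplification.

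In this work we show that the frozen instability forces amplification that is exponential in a power of $\tau$, whatever the pattern. We also determine the best power over a class of systems that contains May's. The lower bound adapts two ideas. One is Bode's sensitivity integral, by which unstable modes force a large logarithmic gain [10,11]. The other is the counting of small singular values of non-self-adjoint operators [12]. The matching example exploits the sensitivity of non-normal spectra [13].

## II. Setup

As in [2], perturbations of a reference state obey
$$\delta\dot x(t)=M(t)\,\delta x(t)+h(t),\qquad \delta x\in\mathbb R^N. \tag{1}$$
Let $\Phi(t,s)$ be the propagator of the unforced equation. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The *amplification*
$$\kappa=\sup_{0\le s\le t}N^{-1/2}\|\Phi(t,s)\|_F \tag{2}$$
is the largest root-mean-square growth of a uniformly random unit perturbation. It bounds the worst-case growth from below.

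The process has *May snapshots* if $M(t)=-I+RA(t)$, where at each fixed $t$ the matrix $A(t)$ has zero diagonal and i.i.d. off-diagonal entries of variance $1/N$. Each entry is a centered Gaussian times an independent Bernoulli variable of fixed connectance. We assume nothing about the joint law at different times, except a bound on the increments:
$$\frac1N\,\mathbb E\|M(t)-M(s)\|_F^2\le 2R^2\,\frac{|t-s|}{\tau}. \tag{3}$$
The autocorrelation $e^{-|t|/\tau}$ used in [2] implies Eq. (3).

These assumptions alone put no limit on asymptotic stability. Take $A(t)=\pm A$, with the sign reversed every $2\tau$ time units and a uniformly random phase. This process has May snapshots and satisfies Eq. (3). Its values commute, as in the solvable case of [6], so
$$\|\Phi(t,s)\|\le e^{2\tau R\|A\|}\,e^{-(t-s)} \tag{4}$$
for every $R$. Any universal limit must therefore involve the transient.

Let $\nu_X(z,u)$ be the number of singular values of $X-z$ that are at most $u$. For $K\ge2$, call an $N\times N$ matrix $X$ *$(K,\eta)$-regular* if:

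- **(R1)** $\|X\|\le K$;
- **(R2)** at least $N/K$ eigenvalues of $X$ have real part at least $2/K$;
- **(R3)** $\int_{\operatorname{Re}z\ge0}\nu_X(z,u)\,d^2z\le KNu$ for all $\eta\le u\le1$.

Consider a sequence of jointly measurable real matrix processes with $N\to\infty$, such that the law of $M(t)$ does not depend on $t$. We call it *$K$-admissible* if $\mathbb E(\|M(0)\|-K)_+\to0$ and, for every fixed $\eta>0$, the matrix $M(0)$ is $(K,\eta)$-regular with probability tending to one.

May snapshots with $R>1$ are $K$-admissible for some $K=K(R)$, as shown in Sec. E of the Supplemental Material (SM). Unless stated otherwise, positive constants $c$ and $C$ depend only on $K$ and $R$.

## III. Amplification bound

**Theorem 1.** *Given $K$ and $R$, there are $c,\tau_0,\omega_0>0$ such that every $K$-admissible process has the following properties.*

*(a) If Eq. (3) holds, $0<\varepsilon<1$ and $\varepsilon\tau\ge\tau_0$, then*
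$$\liminf_{N\to\infty}\mathbb P\big(\log\kappa\ge c(\varepsilon\tau)^{2/7}\big)\ge1-\varepsilon .$$

*(b) If $0<\omega\le\omega_0$ and, with probability tending to one, $\|M(t)-M(s)\|\le\omega|t-s|$ for all $s,t$, then*
$$\mathbb P\big(\log\kappa\ge c\,\omega^{-2/3}\big)\to1 .$$

Both parts follow (SM, Sec. D) from a deterministic statement that holds in every dimension.

**Proposition 2.** *Let $T\ge T_0(K)$ be an integer, and let $\int_j^{j+1}\|M\|\,dt\le2K$ for all integers $0\le j<T$. Suppose there are a step function $X(t)$ with real $(K,1/T)$-regular values, and real matrices $\Gamma(s)\succeq0$ with $\int_0^T\operatorname{tr}\Gamma(s)\,ds\le N$, such that $E_{st}=M(s)-X(t)$ satisfies*
$$E_{st}^\top E_{st}\preceq\frac1{T^2}\Big(1+\frac{(t-s)^2}{T}\Big)\big(I+\Gamma(s)\big),\qquad s,t\in[0,T]. \tag{5}$$
*Then, with $c=c(K)>0$,*
$$V:=\frac1{NT}\int_0^T\!dt\int_0^t\!ds\,\|\Phi(t,s)\|_F^2\ \ge\ e^{cT}. \tag{6}$$

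Since $V\le T\kappa^2$, a Jacobian that moves by about $1/T$ in each time span $\sqrt T$ must produce amplification exponential in $T$. The quantity $V$ is also the time-averaged variance of Eq. (1), started from rest, under unit white noise. The colored forcing of [2] is treated in SM, Sec. G.

To prove Eq. (6), take $0\le x\le1/K$ and set $\Phi_x(t,s)=e^{-x(t-s)}\Phi(t,s)$. Consider the response operator on $L^2([0,T];\mathbb C^N)$,
$$(\mathcal V_xh)(t)=\int_0^t\Phi_x(t,s)h(s)\,ds .$$
Its singular values $v_i$ satisfy $\sum_iv_i^2\le NTV$. Let $n_x(u)$ be the number of $v_i$ that are at least $1/u$. For an operator $Y$ with singular values $s_i(Y)$, put
$$S(Y,\lambda)=\sum_i\log^+\big(s_i(Y)/\lambda\big).$$

The next two lemmas hold under the hypotheses of Proposition 2 and are proved in SM, Secs. B and C. The first says that the total logarithmic gain is extensive. The second says that few modes can carry it.

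**Lemma 3.** *Let $d\ge K$ be an integer and $\lambda=e^{d/K-4K-3}$. If $T$ is large in terms of $K$ and $d$, then $S(\mathcal V_x,\lambda)\ge NT/(2Kd)$ for all $x\in[0,1/K]$.*

**Lemma 4.** *There is $C_1=C_1(K)$ such that $K\int_0^{1/K}n_x(u)\,dx\le C_1NTu$ for $1/T\le u\le1$.*

*Proof of Proposition 2.* For $1\le\lambda\le T$, $\Lambda\ge1$ and $v>0$,
$$\log^+\frac v\lambda\le\int_{1/T}^{1/\lambda}\mathbf 1_{v\ge1/u}\,\frac{du}u+\mathbf 1_{v\ge T}\log\Lambda+\frac{v^2}{\Lambda^2}.$$
Sum over the $v_i$, average over $x$, and divide by $NT$. The two lemmas give
$$\frac1{2Kd}\le\frac{C_1}\lambda+\frac{C_1\log\Lambda}T+\frac V{\Lambda^2}.$$
Since $\lambda$ grows exponentially in $d$, we can fix $d=d(K)$ with $\lambda\ge1$ and $C_1/\lambda\le1/(8Kd)$. Choosing $\log\Lambda=T/(8KdC_1)$ gives $V\ge\Lambda^2/(4Kd)$. This proves Eq. (6) for large $T$. ∎

Theorem 1 limits how far the threshold of [2] can be raised. Fix a tolerated amplification $\kappa_0\ge e$. Let $R_*(\tau,\kappa_0)$ be the supremum of the $R$ for which some process with May snapshots satisfies Eq. (3) and $\mathbb P(\kappa\le\kappa_0)\to1$.

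**Corollary 5.** *For every $R_0>1$ there is $C=C(R_0)$ such that, for all $\tau>0$ and $\kappa_0\ge e$,*
$$\frac{\log\kappa_0}{6\tau}\ \le\ R_*(\tau,\kappa_0)\ \le\ \max\Big\{R_0,\ \frac{C(\log\kappa_0)^{7/2}}{\tau}\Big\}. \tag{7}$$

*Proof.* The lower bound follows from Eq. (4), because $\mathbb P(\|A\|\le3)\to1$.

For $R\ge R_0$, the process $-I+R_0A(R_0t/R)$ satisfies Eq. (3) with complexity $R_0$ and correlation time $R\tau/R_0$. It is the original system, rescaled in time and more strongly damped, so its amplification is at most $\kappa$. By Theorem 1(a) with $\varepsilon=1/2$, either $R\tau\le C$ or $\log\kappa_0\ge c(R\tau)^{2/7}$, with constants depending only on $R_0$. ∎

## IV. An extremal model

We now show that neither exponent in Theorem 1 can be increased.

**Theorem 6.** *For every $R>1$ there are $K$ and $C$ with the following property. For every large perfect square $L$ there is a stationary $K$-admissible process, with $M_{ii}=-1$, that satisfies Eq. (3) with $\tau=L^{7/2}/R$, has speed $\omega=\|\dot M\|=R^2L^{-3/2}$, and obeys*
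$$\|\Phi(t,s)\|\le e^{CL}e^{-(t-s)/2},\qquad t\ge s. \tag{8}$$
*The eigenvalue distribution of $(M+I)/R$ tends to the circular law as $N\to\infty$ and then $L\to\infty$.*

These systems are exponentially stable, with $\log\kappa=O(\tau^{2/7})=O(\omega^{-2/3})$.

*Construction.* Put $\ell=\sqrt L$, $\varrho=(2R)^5$ and $k=1+\lceil\frac34\log_\varrho L\rceil$. We use two weighted shifts:

- The *ladder* $b$ acts on $\mathbb C^L$ by $be_j=\sqrt{j/L}\,e_{j-1}$ for $0\le j<L$.
- The *amplifier* $J$ acts on $\mathbb C^k$ by $Jf_j=\varrho f_{j+1}$ for $1\le j<k$, and $Jf_k=0$.

Let $c_1,c_2$ be independent uniform unit vectors in $\mathbb C^L$. The matrix
$$F=\begin{pmatrix}b&0&0\\ f_1c_1^\top&J&0\\ f_1c_2^\top&0&J\end{pmatrix}$$
is nilpotent, has size $n=L+2k$, and satisfies $\|F\|\le\varrho+2$.

Let $\iota=e_{L-1}$ be the top of the ladder, and let $o_1,o_2$ be the last basis vectors of the two amplifiers. Set $W=o_1o_2^\top-o_2o_1^\top$ and
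$$A(t)=\begin{pmatrix}F&\iota\iota^\top\\ L^{-1}e^{i\theta(t)}W&F^\top+i/\ell\end{pmatrix},\qquad\theta(t)=\theta_0+\frac{Rt}\ell, \tag{9}$$
where $\theta_0$ is an independent uniform phase. Only two entries of this matrix depend on time. Its snapshots are analyzed in SM, Sec. F, with the following result.

**Lemma 7.** *For large $L$ and $0<u\le1$,*
$$\mathbb E\int_{|z|\ge1/R}\nu_{A(t)}(z,u)\,d^2z\le C(R)\,Lu .$$
*As $L\to\infty$, the mean eigenvalue distribution of $A(t)$ tends to the uniform law on the unit disk.*

*Proof of Theorem 6.* Regard $A(t)$ as a real matrix of size $4n$. This matrix has zero diagonal and is unitarily equivalent to $A\oplus\bar A$. Let $(M+I)/R$ be the direct sum of $N/4n$ independent copies, with $N\to\infty$ through multiples of $4n$.

Condition (R1) holds because $\|A\|\le\varrho+4$. Lemma 7 and the law of large numbers give (R2) and the circular law. They also give (R3) at the finitely many relevant dyadic values of $u$, and monotonicity in $u$ covers the rest. The resulting $K$ does not depend on $L$.

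From Eq. (9), $\|\dot A\|=RL^{-3/2}$ and $\|A(t)-A(s)\|_F^2\le4RL^{-5/2}|t-s|$. Since $A$ has size $2n\ge2L$, these give the stated $\omega$ and $\tau$.

It remains to prove Eq. (8). Expand the propagator of $RA(t)$ in a Dyson series in the two off-diagonal blocks, whose factors must alternate. The diagonal blocks propagate by $U(t)=e^{tRF}$ and $e^{iRt/\ell}U(t)^\top$. Two consecutive factors $\iota\iota^\top$, at times $s<t$, enclose a multiple of
$$e^{i\theta(t)}\int_s^t\big(U(t-r)\iota\big)^\top W\,\big(U(r-s)\iota\big)\,dr .$$
Since $W^\top=-W$, the substitution $r\mapsto s+t-r$ shows that this integral is zero. The series therefore stops at third order.

Nilpotency gives
$$\|U(t)\|\le\sum_{j<n}\frac{(tR\|F\|)^j}{j!}\le\big(4R(\varrho+2)\big)^ne^{t/4}.$$
Each surviving term contains at most four such propagators. Including the damping, $\|\Phi(t,s)\|\le e^{CL}(1+t-s)^3e^{-3(t-s)/4}$, which implies Eq. (8). ∎

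## V. Discussion

Equation (7) quantifies the suggestion of [2] that structured variation can outperform noise. For fast variation and fixed tolerance, structure raises the sustainable complexity from order $\tau^{-1/2}$ to order $\tau^{-1}$, and no pattern does better. For slow variation, no pattern exceeds the May bound by a fixed margin if $\log\kappa_0=o(\tau^{2/7})$. A slowly varying system that is stable well beyond that bound is therefore extremely sensitive to perturbations.

Theorems 1 and 6 identify $2/7$ and $2/3$ as the exact exponents for admissible systems. The snapshots of the extremal model are not May matrices. For May snapshots satisfying Eq. (3), we have shown only that the least possible $\log\kappa$ lies between the orders $\tau^{2/7}$ and $\tau$. By Theorem 6, a better lower bound would have to use more than (R1)–(R3). We have not optimized the dependence of the constants on $R-1$, and our results concern the linearized dynamics only.

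---

# Supplemental Material

## A. Qualitative explanation for the exponents

This section is heuristic and is not used in the proofs.

To cap the amplification at $e^T$, about $N/T$ modes per unit time must pass from growth to decay. By (R3), this requires changing the Jacobian by $1/T$ along $N/T$ directions. Equation (11) below indicates that these directions resolve frequencies no finer than $T^{-1/2}$, so the change must take place within a time $\sqrt T$. The speed is then $T^{-3/2}$. The mean-square change per degree of freedom is $T^{-3}$ in a time $\sqrt T$, which corresponds to $\tau\sim T^{7/2}$.

## B. Proof of Lemma 3

We use three properties of $S$.

1. If $Y$ is block triangular with diagonal blocks $Y_j$, then $S(Y,\mu)\ge\sum_jS(Y_j,\mu)$. To see this, compress each block to its left and right singular vectors with singular values above $\mu$. The compression of $Y$ is block triangular, and its determinant is the product of these singular values. That determinant is at most the product of equally many top singular values of $Y$.
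2. By property 1 applied to the Schur form, $S(Y,\mu)\ge\sum_i\log^+(|\lambda_i(Y)|/\mu)$, where $\lambda_i(Y)$ are the eigenvalues. This is Weyl's inequality.
3. For $\mu\ge1$ and $N\times N$ matrices, $|S(Y,\mu)-S(Y',\mu)|\le\sqrt N\|Y-Y'\|_F$. This follows from Mirsky's inequality $\sum_i|s_i(Y)-s_i(Y')|^2\le\|Y-Y'\|_F^2$ [14].

Put $\Theta=e^{2K+1}$. Then $\|\Phi_x(t,s)\|\le\Theta$ whenever $s$ and $t$, in either order, lie in the same interval $[j,j+1]$.

Let $t_j=jd$. With $j$ ranging over $0\le j<\lfloor T/d\rfloor$, define input and output maps
$$(\mathcal Iy)(s)=\sum_j\mathbf 1_{[t_j,t_j+1]}(s)\,\Phi_x(s,t_j)y_j,\qquad(\mathcal O\psi)_j=\int_{t_{j+1}-1}^{t_{j+1}}\Phi_x(t_{j+1},t)\psi(t)\,dt .$$
Both have norm at most $\Theta$. By causality, $\mathcal O\mathcal V_x\mathcal I$ is block triangular, with diagonal blocks $Y_j=\Phi_x(t_{j+1},t_j)$. Setting $\mu=\Theta^2\lambda=e^{d/K-1}\ge1$, we obtain
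$$S(\mathcal V_x,\lambda)\ge S(\mathcal O\mathcal V_x\mathcal I,\mu)\ge\sum_jS(Y_j,\mu).$$

Compare $Y_j$ with the frozen propagator $Y_j^0=e^{d(X(t_j)-x)}$. By (R2), at least $N/K$ eigenvalues of $Y_j^0$ have modulus at least $e^{d/K}$. Hence $S(Y_j^0,\mu)\ge N/K$.

If $T\ge d^2$ and $s\in[t_j,t_{j+1}]$, Eq. (5) gives $\|E_{st_j}\|_F^2\le2T^{-2}(N+\operatorname{tr}\Gamma(s))$. Duhamel's formula and the Cauchy–Schwarz inequality then give
$$\sum_j\|Y_j-Y_j^0\|_F\le e^{3Kd}\sum_j\int_{t_j}^{t_{j+1}}\|E_{st_j}\|_F\,ds\le2e^{3Kd}\sqrt N .$$
By property 3, $S(\mathcal V_x,\lambda)\ge\lfloor T/d\rfloor N/K-2e^{3Kd}N$. For large $T$ this is at least $NT/(2Kd)$. ∎

## C. Proof of Lemma 4

**A regularized resolvent.** Let $X$ be $(K,1/T)$-regular and $1/T\le u\le1$. For $z=x+i\xi$ and $B=z-X$, define
$$G=(B^*B+u^2)^{-1}B^*,\qquad P=u^2(B^*B+u^2)^{-1},\qquad\tilde P=u^2(BB^*+u^2)^{-1}.$$
Then $GB+P=I$ and $\|P\|_F^2+u^2\|G\|_F^2=\operatorname{tr}P$.

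On the strip $0\le x\le1/K$ we have $\int\nu_X(z,y)\,d^2z\le CN(y+u)$ for all $y>0$. For $y\le1$ this follows from (R3) and monotonicity. For $y>1$ it holds because the integrand vanishes when $|z|>K+y$. Therefore
$$\int_{\rm strip}\operatorname{tr}P\,d^2z=\int_0^\infty\frac{2u^2y\,dy}{(y^2+u^2)^2}\int_{\rm strip}\nu_X(z,y)\,d^2z\le CNu. \tag{10}$$

Differentiation gives $\partial_zG=-G^2$ and $\partial_{\bar z}G=u^{-2}P\tilde P$. Since $GG^*\preceq u^{-2}P$, $G^*G\preceq u^{-2}\tilde P$ and $0\preceq P,\tilde P\preceq I$, each derivative has squared Frobenius norm at most $u^{-4}\operatorname{tr}P\tilde P$.

At infinity $G=z^{-1}I+O(|z|^{-2})$, so Green's formula gives
$$\int_{\mathbb C}u^{-2}\operatorname{tr}P\tilde P\,d^2z=\int_{\mathbb C}\partial_{\bar z}\operatorname{tr}G\,d^2z=\pi N .$$
This is the familiar normalization of the regularized Brown measure [15]. Since $\partial_\xi=i(\partial_z-\partial_{\bar z})$, it follows that
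$$\int_{\mathbb C}\|\partial_\xi G\|_F^2\,d^2z\le\frac{4\pi N}{u^2}. \tag{11}$$

Now fix $x$ and take $X=X(t)$. Let $g_t(r)$ and $p_t(r)$ be the inverse Fourier transforms in $\xi$ of $G$ and $P$. By Plancherel's theorem,
$$\begin{aligned}\mathcal N_x&:=\int_0^T\!dt\int_{\mathbb R}dr\,\Big[\|p_t(r)\|_F^2+u^2(1+ur^2)\|g_t(r)\|_F^2\Big]\\&=\int_0^T\!dt\int_{\mathbb R}\frac{d\xi}{2\pi}\Big[\operatorname{tr}P+u^3\|\partial_\xi G\|_F^2\Big].\end{aligned}$$
Equations (10) and (11) give $\int_0^{1/K}\mathcal N_x\,dx\le CNTu$. Since $N\le NTu$, it suffices to prove
$$n_x(u)\le C(\mathcal N_x+N). \tag{12}$$

**Counting the modes.** Consider the span of the left singular vectors of $\mathcal V_x$ with singular values at least $1/u$. Each $\psi$ in this space satisfies
$$\psi(0)=0,\qquad\|\dot\psi+(x-M)\psi\|_{L^2}\le u\|\psi\|_{L^2}.$$
Imposing $\psi(T)=0$ leaves a subspace of dimension $m\ge n_x(u)-N$.

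Let the columns of the $N\times m$ matrix $\Psi(t)$ be an orthonormal basis of this subspace. Put $H=\dot\Psi+(x-M)\Psi$, and extend $\Psi$ and $H$ by zero to $\mathbb R$. Then
$$\int\Psi^*\Psi\,dt=I,\qquad\int H^*H\,dt\preceq u^2I,\qquad\|\Psi(t)\|\le2\Theta .$$
For the last bound, take $\psi=\mathcal V_xh$ of unit norm and $s,t\in[j,j+1]$. Variation of constants gives $|\psi(t)|\le\Theta\big(|\psi(s)|+\int_j^{j+1}|h|\big)$, and we average over $s$.

For fixed $t$ we have $(\partial_s+x-X(t))\Psi(s)=H(s)+E_{st}\Psi(s)$ on all of $\mathbb R$. The right side is square integrable by Eq. (5). Take the Fourier transform, use $GB+P=I$, and invert at the point $t$:
$$\Psi(t)=\int p_t(t-s)\Psi(s)\,ds+\int g_t(t-s)H(s)\,ds+\int g_t(t-s)E_{st}\Psi(s)\,ds .$$

Multiply by $\Psi(t)^*$, take the trace, and integrate over $t\in[0,T]$. The left side gives $m$. By the Bessel and Cauchy–Schwarz inequalities, each of the first two terms contributes at most $\sqrt{m\mathcal N_x}$.

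With $\Pi_{st}=\Psi(s)\Psi(t)^*$, the third term is $\iint\operatorname{tr}[g_t(t-s)E_{st}\Pi_{st}]\,ds\,dt$. Its squared modulus is at most
$$\mathcal N_x\iint\frac{\|E_{st}\Pi_{st}\|_F^2}{u^2\big(1+u(t-s)^2\big)}\,ds\,dt\le\mathcal N_x\iint\operatorname{tr}\big[(I+\Gamma(s))\Pi_{st}\Pi_{st}^*\big]\,ds\,dt,$$
by Eq. (5) and $u\ge1/T$. Since $\int\Pi_{st}\Pi_{st}^*\,dt=\Psi(s)\Psi(s)^*$, the last double integral is at most $m+4\Theta^2N$.

Altogether $m\le3\sqrt{\mathcal N_x(m+4\Theta^2N)}$. Hence $m\le9\mathcal N_x+4\Theta^2N$, which proves Eq. (12). ∎

## D. Proof of Theorem 1

In both parts, $T$ is independent of $N$, and $X$ takes its values among finitely many snapshots at deterministic times. By admissibility, all these snapshots are $(K,1/T)$-regular with probability tending to one. Also $\mathbb E\int_0^T(\|M\|-K)_+\,dt\to0$, so the norm hypothesis of Proposition 2 holds with probability tending to one. Only Eq. (5) remains to be checked.

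**Part (b).** Take $X(t)=M(\lfloor t\rfloor)$, $\Gamma=0$ and $T=\lfloor(2\omega^2)^{-1/3}\rfloor$. Then
$$\|E_{st}\|^2\le2\omega^2\big(1+(t-s)^2\big)\le T^{-3}\big(1+(t-s)^2\big),$$
which implies Eq. (5).

**Part (a).** We use the dyadic chaining of Rademacher and Menshov. Let $T=w^2$ with $w$ an integer. Put $M_j=M(jw)$ for $0\le j\le w$, and $X(t)=M_{\lfloor t/w\rfloor}$.

For $r\ge0$, let $\Sigma_{i,r}$ be the sum of $Y^\top Y$ over all increments
$$Y=M_{i\pm(h+1)2^q}-M_{i\pm h2^q},\qquad0\le q\le r,\quad0\le h<2^{r+1-q},$$
whose indices lie in $[0,w]$. Equation (3) gives $\mathbb E\operatorname{tr}\Sigma_{i,r}\le8(r+1)2^rR^2Nw/\tau$. Therefore $\Sigma_i=\sum_r(r+1)4^{-r}\Sigma_{i,r}$ satisfies $\mathbb E\operatorname{tr}\Sigma_i\le CNw/\tau$.

If $2^r\le|j-i|<2^{r+1}$, the binary expansion of $|j-i|$ writes $M_j-M_i$ as a sum of at most $r+1$ of the increments in $\Sigma_{i,r}$. Thus
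$$(M_j-M_i)^\top(M_j-M_i)\preceq(r+1)\Sigma_{i,r}\preceq(j-i)^2\,\Sigma_i .$$

For $i=\lfloor s/w\rfloor$ and $j=\lfloor t/w\rfloor$ we have $(j-i)^2\le2(1+(t-s)^2/T)$ and $E_{st}=(M(s)-M_i)+(M_i-M_j)$. So Eq. (5) holds with
$$\Gamma(s)=4T^2\big[(M(s)-M_i)^\top(M(s)-M_i)+\Sigma_i\big].$$
Moreover $\mathbb E\int_0^T\operatorname{tr}\Gamma\,ds\le C_2NT^{7/2}/\tau$, where $C_2=C_2(R)$.

Choose $T$ to be the largest perfect square with $C_2T^{7/2}\le\varepsilon\tau$. By Markov's inequality, $\int_0^T\operatorname{tr}\Gamma\,ds\le N$ with probability at least $1-\varepsilon$.

In both parts, Proposition 2 now gives $\kappa^2\ge e^{cT}/T$. ∎

## E. Case of May snapshots

We use three known facts about the matrix $A$ of Sec. II.

1. $\|A\|\to2$ in probability [16]. The sub-Gaussian tail of the norm then gives $\mathbb E(\|A\|-3)_+\to0$.
2. The eigenvalue distribution of $A$ converges to the uniform law on the unit disk. This is Theorem 1.5 of [17] with zero correlation, which allows a zero diagonal.
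3. For fixed $z\in\mathbb C$ and $u>0$, the quantity $N^{-1}\operatorname{tr}u[(A-z)^*(A-z)+u^2]^{-1}$ converges in probability to the positive solution $y$ of
$$\frac1y=u+y+\frac{|z|^2}{u+y}.$$
See [18], and Eq. (9) of [19] for this form of the equation.

Facts 1 and 3 are usually stated with an i.i.d. diagonal. Removing it changes $A$ by $o(1)$ in norm, which affects neither.

Facts 1 and 2 give (R1), (R2) and the moment condition for large $K(R)$. In fact 3 we have $1/y\ge y$, so $y\le1$. Using $\mathbf 1_{s\le u}\le2u^2/(s^2+u^2)$, we obtain, in probability,
$$\nu_M(z,u)=\nu_A\big((z+1)/R,\,u/R\big)\le(2u+o(1))N .$$
When $\|A\|\le3$ and $u\le1$, the left side vanishes for $|z|>3R+2$. Bounded convergence gives (R3) at each fixed dyadic $u$. Monotonicity extends it to $[\eta,1]$ at the cost of a factor 2. ∎

## F. Proof of Lemma 7

Fix $t$ and $z$. A prime denotes evaluation at $z'=z-i/\ell$, and $\|\cdot\|_q$ is the $L^q$ norm over the randomness. Constants depend only on $R$. Until the last step we assume $|z|\ge1/R$, so that $|z'|\ge1/(2R)$ for large $L$.

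**The ladder.** The matrix $\ell b$ is the restriction of the oscillator's annihilation operator $a$ to an invariant subspace. So $L(z-b)^*(z-b)$ is a compression of $(a-\ell z)^*(a-\ell z)$, whose eigenvalues are $0,1,2,\dots$. The $j$-th smallest singular value of $z-b$ is therefore at least $\sqrt{(j-1)/L}$.

Direct computation gives
$$\mathcal G:=(z-b)(z-b)^*+\iota\iota^\top=(z-b)^*(z-b)+I/L .$$
Put $D_0=(z-b)^*\mathcal G^{-1}$, $y_0^\top=\iota^\top\mathcal G^{-1}$ and $v_0=(z-b)^{-1}\iota$. Then $(z-b)D_0+\iota y_0^\top=I$ and $D_0^*D_0+\bar y_0y_0^\top=\mathcal G^{-1}$. Hence
$$(z-b)^{-1}=D_0+v_0y_0^\top,\qquad\|D_0\|,\,|y_0|\le\ell,\qquad\|D_0\|_F^2\le L(1+\log L).$$

The components of $v_0$ are proportional to $(\ell z)^j/\sqrt{j!}$, so $v_0$ is a truncated coherent state. Its norm is given by
$$|v_0|^2=\sum_{j=0}^{L-1}|z|^{-2j-2}\prod_{i=1}^j\Big(1-\frac iL\Big)=\frac{(L-1)!}{L^{L-1}|z|^{2L}}\sum_{j=0}^{L-1}\frac{(L|z|^2)^j}{j!}. \tag{13}$$

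The normalized, untruncated coherent states at $\ell z$ and $\ell z'$ have overlap of modulus $e^{-1/2}$. If $|z|\le1-11/\ell$, truncation removes at most $1/100$ of the squared norm of each, by Chebyshev's inequality for the Poisson law. In that range the area spanned by $v_0$ and $v_0'$ therefore satisfies
$$|v_0\wedge v_0'|\ge\tfrac12|v_0||v_0'| . \tag{14}$$

**The amplifiers.** Let $\alpha=\|(z-J)^{-1}\|$, and let $\gamma=f_k^\top(z-J)^{-1}f_1=\varrho^{k-1}z^{-k}$. We have $\alpha\le\sum_{j<k}\varrho^j|z|^{-j-1}$. The choice of $\varrho$ and $k$ gives
$$\alpha\le CL^{9/10}\quad\text{for }|z|\ge\tfrac1{2R},\qquad\qquad\alpha\le2|\gamma|\ \text{ and }\ |\gamma|\ge L^{3/4}\quad\text{for }|z|\le1 .$$

Block inversion gives $(z-F)^{-1}=D+vy^\top$, where $v=(z-F)^{-1}\iota$, $y=(y_0,0,0)$, and
$$\|D\|\le\ell+\alpha\big(1+|D_0^\top c_1|+|D_0^\top c_2|\big),\qquad|v|\le|v_0|+\alpha\big(|c_1^\top v_0|+|c_2^\top v_0|\big).$$
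For a fixed matrix $Y$, the $L^{12}$ norm of $|Yc_i|$ is at most $C\|Y\|_F/\ell$. Therefore
$$\big\|\,\|D\|\,\big\|_{12}\le CL,\qquad\big\|\,|v|\,\big\|_{12}\le C(1+\alpha/\ell)|v_0| . \tag{15}$$

**The full resolvent.** Write $A=A_0+Z$, where $Z$ contains only the lower-left block of Eq. (9), so that $\|Z\|=1/L$. Then $(z-A_0)^{-1}=\mathbf D+\mathbf v\mathbf w^\top$, with
$$\mathbf D=\begin{pmatrix}D&0\\-y'y^\top&D'^\top\end{pmatrix},\qquad\mathbf v=\begin{pmatrix}v\\y'\end{pmatrix},\qquad\mathbf w=\begin{pmatrix}y\\v'\end{pmatrix}.$$
Put $\Delta=1-\mathbf w^\top Z\mathbf v$. Since $Z\mathbf DZ=0$, the resolvent identity yields
$$(z-A)^{-1}=\mathbf D+\mathbf DZ\mathbf D+\frac{(I+\mathbf DZ)\,\mathbf v\mathbf w^\top(I+Z\mathbf D)}{\Delta}. \tag{16}$$
The Schur complement formula gives $\det(z-A)=(zz')^n\Delta$.

Explicitly,
$$\Delta=1-L^{-1}e^{i\theta}\gamma\gamma'\big[(c_1^\top v_0')(c_2^\top v_0)-(c_2^\top v_0')(c_1^\top v_0)\big].$$
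By unitary invariance, $\Delta$ has the law of $1-\beta\chi$, where
$$\beta=L^{-2}|\gamma\gamma'|\,|v_0\wedge v_0'|,\qquad\chi=L(c_{11}c_{22}-c_{12}c_{21}),$$
and $c_{ij}$ is the $j$-th coordinate of $c_i$.

Given $c_2$, the variable $\chi$ has the law of $r\ell c_{11}$, where $r^2=L(|c_{21}|^2+|c_{22}|^2)$. The density of $\ell c_{11}$ is radially non-increasing and at most $1/\pi$. Also $\mathbb Er^{-2}=(L-1)/L$, since $r^2/L$ has the law $\mathrm{Beta}(2,L-2)$. So $\chi$ has a radially non-increasing density bounded by $1/\pi$.

For $\beta\ge1$, the bounded density gives $\mathbb E|\Delta|^{-3/2}\le C\beta^{-3/2}$. For $\beta\le1$, monotonicity bounds the density of $\beta\chi$ at $\zeta$ by $1/(\pi|\zeta|^2)$, so $\mathbb E|\Delta|^{-3/2}\le C$. Thus
$$\|\Delta^{-1}\|_{3/2}\le\frac C{1+\beta}. \tag{17}$$
Hölder's inequality applied to Eqs. (15)–(17) gives
$$\mathbb E\|(z-A)^{-1}\|\le CL+\frac C{1+\beta}\Big[\ell+\Big(1+\frac\alpha\ell\Big)|v_0|\Big]\Big[\ell+\Big(1+\frac{\alpha'}\ell\Big)|v_0'|\Big]. \tag{18}$$

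Suppose first that $|z|\le1-11/\ell$. The first $\ell$ terms of Eq. (13) give $|v_0|^2\ge\ell/2$. Since $|\gamma|\ge L^{3/4}$, the first bracket in Eq. (18) is at most $C|\gamma||v_0|/\ell$, and likewise for the second. By Eq. (14), the right side of Eq. (18) is at most $CL$.

Suppose next that $1-11/\ell\le|z|\le\varrho+5$. The right side of Eq. (18) is then at most $CL+CL^{4/5}(|v_0|^2+|v_0'|^2)$. By Eq. (13), the integrals of $|v_0|^2$ and $|v_0'|^2$ over this annulus are at most
$$C+\sum_{j=1}^{L-1}\frac\pi j\,(1-12/\ell)^{-2j}e^{-j^2/2L}\le C\log L .$$
Combining the two regions,
$$\mathbb E\int_{1/R\le|z|\le\varrho+5}\|(z-A)^{-1}\|\,d^2z\le CL . \tag{19}$$

**Small singular values.** Up to a matrix of rank at most 7, $A$ is the direct sum of two ladders and four amplifiers, half of them transposed and shifted by $i/\ell$. We have $\nu_b(z,u)\le1+Lu^2$. Since $\nu_J(z,u)=0$ for $u<1/\alpha$, we also have $\nu_J(z,u)\le k\alpha u\le CLu$. Hence $\nu_A(z,u)\le C(1+Lu)$ for $u\le1$.

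If $\nu_A(z,u)\ne0$, then $u\|(z-A)^{-1}\|\ge1$ and $|z|\le\varrho+5$. Consequently
$$\nu_A(z,u)\le Cu\big(L+\|(z-A)^{-1}\|\big)\,\mathbf 1_{|z|\le\varrho+5},$$
and Eq. (19) proves the first claim.

**Circular law.** The determinant formula and Eqs. (13), (14) and (17) require only $z,z'\ne0$. Jensen's inequality, Eq. (17) and $\mathbb E|\chi|\le2$ give
$$\mathbb E\log|\Delta|=\log(1+\beta)+O(1).$$
For fixed $|z|>1$ this is $O(\log L)$. For fixed $0<|z|<1$, Eqs. (13) and (14) and Stirling's formula give $L^{-1}\log(1+\beta)\to|z|^2-1-2\log|z|$. Therefore
$$\frac1{2n}\mathbb E\log|\det(z-A)|\longrightarrow\begin{cases}(|z|^2-1)/2,&0<|z|<1,\\ \log|z|,&|z|>1.\end{cases}$$
This is the logarithmic potential of the uniform law on the unit disk. The mean eigenvalue distributions are supported in a fixed disk, so almost-everywhere convergence of their potentials implies weak convergence. ∎

## G. Case of colored forcing

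Let the components of $h$ be centered, independent of each other and of $M$, with autocorrelation $\rho^2e^{-|t|/\tau}$ and $\tau\ge1$. Start Eq. (1) from rest, and assume the hypotheses of Proposition 2.

For $1\le t\le T$, put $f(s)=\Phi(t,s)\mathbf 1_{[0,t]}(s)$. Inside $[0,t]$ we have $\partial_sf=-fM$. So on each unit subinterval, the supremum and the total variation of $f$ are at most $C$ times its $L^2$ norm there. Hence
$$\int\|f(s+r)-f(s)\|_F^2\,ds\le Cr\int\|f(s)\|_F^2\,ds,\qquad0\le r\le1 .$$
Average over $r\in[0,r_0]$ and apply Plancherel's theorem. This shows that frequencies $|\xi|\ge2/r_0$ carry at most a fraction $Cr_0$ of $\int\|\hat f\|_F^2\,d\xi$.

Choosing $Cr_0\le1/2$ and averaging over the forcing, we find
$$\frac1N\mathbb E_h|\delta x(t)|^2=\frac{\rho^2}N\int\frac{2\tau\,\|\hat f(\xi)\|_F^2}{1+\tau^2\xi^2}\,\frac{d\xi}{2\pi}\ge\frac{c\rho^2}{N\tau}\int_0^t\|\Phi(t,s)\|_F^2\,ds .$$
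By Eq. (6), the variance per degree of freedom reaches $c\rho^2\tau^{-1}e^{cT}$ at some time $t\le T$. In the setting of Theorem 1(a), $T$ is of order $(\varepsilon\tau)^{2/7}$. The fluctuations driven by the forcing of [2] therefore obey a lower bound with the same exponent.
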